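# Optimal "Bias-Variance" Schedules for Temporal Difference Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by lowering $\lambda$ from one phase of temporal difference (TD) learning to the next. Let $H$ be the effective horizon, and let $\kappa$ be the ratio of the largest to the smallest one-step noise variance. With an explicit schedule, $T$ passes of TD($\lambda$) over a trajectory give an estimate with no asymptotic bias, whose limiting covariance is at most $(\kappa H)^{1/T}$ times the Cramér–Rao bound. This holds for every finite irreducible Markov reward process. Thus $O(\epsilon^{-1}\log(\kappa H))$ phases come within a factor $1+\epsilon$ of the best possible estimator. For constant noise, we show that no schedule needs fewer phases, up to a constant. Every fixed $\lambda$, and every schedule of $k$-step backups, needs $\Omega(H)$ phases to come within a constant factor. We also prove a finite-sample bound for phases that use fresh trajectories. In that setting our schedule beats all of these competitors by a power of $H$, however many phases they use.

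## 1 Introduction

The task in *policy evaluation* is to estimate, from sampled experience, the discounted return that a fixed policy earns from each state. TD methods repeatedly move an estimate toward a target made partly of observed rewards and partly of the estimate itself. The TD($k$) target uses $k$ rewards, and the TD($\lambda$) target mixes these targets with geometric weights. Long backups quickly erase a poor initial estimate, but they are noisy. One-step backups share information between trajectories, but they need on the order of $H=1/(1-\gamma)$ rounds to propagate it.

Kearns and Singh [6] expressed this trade-off through upper bounds on the error of *phased* TD. Their bounds predict that a decreasing schedule of $k$ or $\lambda$ beats every fixed value. Singh and Dayan [11] had studied schedules on particular chains, and the prediction has since motivated the annealing of backup lengths in deep reinforcement learning [10]. However, a comparison of upper bounds does not say how large the true gain is, which schedule achieves it, or how much of the trade-off remains.

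In this paper, we show that logarithmically many phases remove essentially all of it. Our results are:

1. A schedule whose $T$ phases are within a factor $(\kappa H)^{1/T}$ of the optimal limiting covariance. The schedule can be computed from the data.
2. A lower bound, valid even for state-dependent schedules tuned to the process, showing that the exponent $1/T$ and the phase count $\epsilon^{-1}\log H$ are optimal.
3. A proof that a fixed $\lambda$ needs exponentially more phases, and that scheduling $k$ does not help.
4. A finite-sample bound with no higher-order sampling term, valid once each state has a number of samples nearly linear in $H$.
5. A process on which, with fresh trajectories and $M$ transitions per state, our schedule has squared error $O(\log^2H/M)$. Every fixed $\lambda$ has squared error $\Omega(H^{2/5}/M)$, and every schedule of $k$ has $\Omega(H/M)$.

The closest earlier analysis is by Pan and Schölkopf [9]. They show that the limiting variance of phased TD($k$) is at most that of Monte Carlo, and that splitting a long backup into short ones cannot increase the variance. Batch TD at convergence is compared with Monte Carlo in [2, 5], and fixed multi-step weights are analyzed in [3].

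Our benchmark is the instance-dependent optimum studied by Khamaru et al. [7] for independent samples and by Mou et al. [8] for trajectories. They reach it through long sequences of small updates, with averaging or variance reduction. The finite-sample guarantee in [7] needs on the order of $H^2$ samples per state.

Several ingredients have precedents. State-dependent $\lambda$ appears in [12], and White and White [13] derive a greedy variance-based rule similar in form to ours. The views of TD($\lambda$) as a proximal step and as a randomly stopped backup appear in [1] and [14]. Geometric decay of learning rates in least squares is analyzed in [4].

## 2 Technical Preliminaries

Fixing the policy leaves a Markov reward process on a finite state space. We assume that its transition matrix $P$ is irreducible, with stationary distribution $\mu$. The pair $(R_i,X_{i+1})$ is drawn from a law that depends only on the state $X_i$, and rewards have finite variance. Let $V$ be the value function, let $G=(I-\gamma P)^{-1}$, and put

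$$\delta_i(f)=R_i+\gamma f(X_{i+1})-f(X_i),\qquad \delta_i=\delta_i(V),\qquad \sigma^2(x)=\mathbf E[\delta_0^2\mid X_0=x].$$

The $\delta_i$ are martingale differences. In matrix products we identify a function with its diagonal matrix. We write $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$, with norm $\|f\|$, and a star denotes the adjoint. Thus $P^*$ is the transition matrix of the reversed chain. Let $Q=\gamma P^*$.

Given $N$ transitions, the certainty-equivalence estimate has an error that, multiplied by $\sqrt N$, has limiting covariance

$$\Sigma_{\rm opt}=G\,\mathrm{diag}(\sigma^2/\mu)\,G^\top.$$

This is the Cramér–Rao bound for the problem (see [7, 8]). Our proofs use only the formula.

We number phases by counting down: *phase $T$ is performed first and phase $1$ last.* Phase $m$ turns $\hat V_{m+1}$ into $\hat V_m$, using functions $\alpha_m,\lambda_m$ from states to $[0,1]$.

With *replay*, every phase uses the same trajectory of $N$ transitions. If $N(x)$ of them start from $x$, the update is the usual offline TD($\lambda$) update

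$$\hat V_m(x)=\hat V_{m+1}(x)+\frac{\alpha_m(x)}{N(x)}\sum_{i<N:\,X_i=x}\ \sum_{j=i}^{N-1}\gamma^{j-i}\lambda_m(X_{i+1})\cdots\lambda_m(X_j)\,\delta_j(\hat V_{m+1}).\tag{1}$$

Unvisited states are left unchanged. For TD($k$), the product of $\lambda$'s is replaced by $\mathbf 1\{j-i<k\}$. The choice $\alpha=\lambda=1$ is Monte Carlo.

A *noise profile* is a function $q$ with values in $[1,\kappa]$ such that $\sigma^2\le\sigma_0^2q$ for some scalar $\sigma_0$. It is *exact* if equality holds. Put

$$\Sigma_q=\sigma_0^2\,G\,\mathrm{diag}(q/\mu)\,G^\top,$$

which equals $\Sigma_{\rm opt}$ for an exact profile. Our algorithms never use $\sigma_0$, so in proofs we rescale the rewards to make $\sigma_0=1$.

The update at *temperature* $\tau\in[0,\infty]$ uses

$$\lambda(x)=\frac{\tau}{\tau+q(x)},\qquad \alpha(x)=\frac{\tau+1}{\tau+q(x)}.\tag{2}$$

Informally, a backup runs until it has accumulated about $\tau$ units of noise. The profile $q\equiv1$ is always valid, and it gives ordinary phased TD($\lambda$) with $\alpha=1$.

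## 3 Bounding the Error of Scheduled TD Updates

Let $C_m=\sum_{l\ge0}(\gamma P\lambda_m)^l$, or $C_m=\sum_{l<k}(\gamma P)^l$ for TD($k$). The expected effect of phase $m$ on the error is given by

$$K_m=I-\alpha_mC_m(I-\gamma P).$$

Given a function $w$, define

$$w_m=(K_1\cdots K_{m-1})^*w,\qquad u_m=(I-Q)^{-1}w_m.$$

The covariance $\Sigma_{\rm opt}$ gives the functional $\langle w,\cdot\rangle$ variance $\langle\sigma^2,u_1^2\rangle$.

**Lemma 1** *(Replay Error Recurrence) Suppose that phase $T$ is Monte Carlo, or that $\hat V_{T+1}=V$. As $N\to\infty$, $\sqrt N(\hat V_1-V)$ converges in law to a centered Gaussian, with covariance $\Sigma$ say. Under $\Sigma$, the functional $\langle w,\cdot\rangle$ has variance $\mathbf E[\sigma^2(X_0)z^2]$. Here $(X_i)_{i\in\mathbb Z}$ is the stationary chain, $z=\sum_mz^m$, and*

$$z^m=\sum_{l\ge0}\gamma^l\,\alpha_m(X_{-l})w_m(X_{-l})\,\lambda_m(X_{-l+1})\cdots\lambda_m(X_0),$$

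*with the same replacement as above for TD($k$). Moreover, $\mathbf E[z^m\mid X_0]=(u_m-u_{m+1})(X_0)$.*

**Proof:** Let $e_m=\hat V_m-V$. Substituting $\delta_j(\hat V_{m+1})=\delta_j+\gamma e_{m+1}(X_{j+1})-e_{m+1}(X_j)$ in (1) gives

$$e_m=\hat K_me_{m+1}+\hat\xi_m,$$

where $\hat\xi_m$ collects the terms in $\delta_j$. The inner sums have geometrically small tails, so the ergodic theorem gives $\hat K_m\to K_m$. In a Monte Carlo phase the sums telescope, so $\hat K_m=O_p(1/N)$.

Each $N(x)\hat\xi_m(x)$ is a sum of the $\delta_j$ with bounded predictable coefficients. Hence $\hat\xi_m=O_p(N^{-1/2})$. Since $N(x)/N\to\mu(x)$,

$$\langle w,e_1\rangle=\sum_m\langle w_m,\hat\xi_m\rangle+o_p(N^{-1/2})=\frac1N\sum_{j<N}z_j\delta_j+o_p(N^{-1/2}),$$

where $z_j$ is $z$ shifted to time $j$ and truncated at time $0$. The martingale central limit theorem gives the first claim.

Finally, $\mathbf E[z^m\mid X_0]=v_m(X_0)$ with $v_m=C_m^*\alpha_mw_m$. The last claim follows from $w_{m+1}=K_m^*w_m=w_m-(I-Q)v_m$. □

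**Theorem 1** *(Error of the Geometric Schedule) Let $q$ be a noise profile, and put*

$$B=\frac{\kappa}{1-\gamma^2},\qquad c=(1+\gamma^2B)^{1/T},\qquad \phi_m=\frac{c^m-1}{\gamma^2}.$$

*Run $T$ phases with replay, at the temperatures given by $1/\tau_m=1/\phi_m-1/B$. Then phase $T$ is Monte Carlo, and*

$$\Sigma_{\rm opt}\preceq\Sigma\preceq c\,\Sigma_q.$$

*In particular, for an exact profile, $\Sigma\preceq(\kappa H)^{1/T}\,\Sigma_{\rm opt}$.*

**Proof:** Since $\phi_T=B$, we have $\tau_T=\infty$, and so $K_T=0$ and $u_{T+1}=0$. By Lemma 1, $\mathbf E[z\mid X_0]=u_1(X_0)$, which gives the lower bound. Also $1+\gamma^2B\le B\le\kappa H$. Writing $\|f\|_q^2=\langle q,f^2\rangle$, it remains to prove that

$$\mathbf E[q(X_0)z^2]\le c\,\|u_1\|_q^2.$$

*Step 1: decompose the trace in reversed time.* Put

$$d_j(f)=f(X_{-j-1})-P^*f(X_{-j}),\qquad \Lambda_j^m=\lambda_m(X_0)\cdots\lambda_m(X_{-j}),\qquad \Lambda_j^0=0.$$

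The trace satisfies $z^m=(\alpha_mw_m)(X_0)+\gamma\lambda_m(X_0)z^m_{-1}$, where $z^m_{-1}$ is its shift to time $-1$. Its conditional mean $v_m=u_m-u_{m+1}$ satisfies $v_m=\alpha_mw_m+\lambda_mQv_m$. Subtracting these equations and iterating gives

$$z^m=v_m(X_0)+\sum_{j\ge0}\gamma^{j+1}\Lambda_j^m\,d_j(v_m).$$

Summation by parts over $m$ now gives

$$z=u_1(X_0)+\sum_{j\ge0}\gamma^{j+1}\sum_{m=1}^T(\Lambda_j^m-\Lambda_j^{m-1})\,d_j(u_m).$$

Because the temperature falls from each phase to the next, the weights $\Lambda_j^m-\Lambda_j^{m-1}$ are nonnegative. They sum to one over $m$. The $j$th term has mean zero given $X_0,\dots,X_{-j}$, so all cross terms vanish in $\mathbf E[q(X_0)z^2]$.

Apply Jensen's inequality to the sum over $m$, and then shift time by $j$. This yields

$$\mathbf E[q(X_0)z^2]\le\|u_1\|_q^2+\gamma^2\sum_{m=1}^T\langle h_m-h_{m-1},\Gamma_m\rangle,\tag{3}$$

where

$$\Gamma_m=P^*(u_m^2)-(P^*u_m)^2\ge0,\qquad h_m=\sum_{j\ge0}(\gamma^2\lambda_mP)^j\lambda_mq,\qquad h_0=0.$$

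*Step 2: bound the increments of $h_m$.* Since $1/\lambda_m=1+q/\tau_m$, we have $h_m=M_m\mathbf 1$, where

$$M_m=(I-\gamma^2\lambda_mP)^{-1}\lambda_mq=\big(\tau_m^{-1}I+q^{-1}(I-\gamma^2P)\big)^{-1}.$$

This matrix is nonnegative, and $M_m^{-1}\mathbf 1\ge1/\tau_m+1/B=1/\phi_m$. Hence $M_m\mathbf 1\le\phi_m$. For $m\ge2$, the resolvent identity gives

$$h_m-h_{m-1}=(\phi_{m-1}^{-1}-\phi_m^{-1})M_mM_{m-1}\mathbf 1\le\phi_m-\phi_{m-1}.$$

The same bound holds for $m=1$, with $\phi_0=\tau_0=0$. Since $\phi_{m-1}\le\tau_{m-1}$,

$$\gamma^2(h_m-h_{m-1})\le(c-1)c^{m-1}\le(c-1)(1+\tau_{m-1}).$$

Define the energy $\mathcal E(f)=\|f\|^2-\|Qf\|^2$. Then $\langle\mathbf 1,\Gamma_m\rangle=\|u_m\|^2-\|P^*u_m\|^2\le\mathcal E(u_m)$, and (3) becomes

$$\mathbf E[q(X_0)z^2]\le\|u_1\|_q^2+(c-1)\sum_{m=1}^T(1+\tau_{m-1})\,\mathcal E(u_m).\tag{4}$$

*Step 3: the energies telescope.* The equation for $v_m$ reads $(I-\lambda_mQ)(u_m-u_{m+1})=\alpha_m(I-Q)u_m$. For $m<T$, multiply it by $\tau_m+q$ and use (2):

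$$(\tau_m+q)\,u_{m+1}=(q-1)\,u_m+Qu_m+\tau_m\,Qu_{m+1}.$$

At each state this expresses $u_{m+1}$ as a convex combination of three numbers. Therefore

$$(\tau_m+q)\,u_{m+1}^2\le(q-1)\,u_m^2+(Qu_m)^2+\tau_m(Qu_{m+1})^2.$$

Averaging over $\mu$ gives

$$\mathcal E(u_m)+\tau_m\mathcal E(u_{m+1})\le\|u_m\|_q^2-\|u_{m+1}\|_q^2.$$

Sum these inequalities over $m<T$ and add $\mathcal E(u_T)\le\|u_T\|_q^2$. This shows that the sum in (4) is at most $\|u_1\|_q^2$. □

For constant noise, the schedule is simply

$$\lambda_m=\frac{1-c^{-m}}{\gamma^2},\qquad \alpha_m=1,\qquad c=(1-\gamma^2)^{-1/T}.$$

It uses no knowledge of the process, and neither the number of states nor the mixing time enters the factor $c$. At $\gamma=0.999$, Monte Carlo can have 500 times the optimal variance (take independent states and $w$ of mean zero). Nine phases of this schedule are always within a factor of two.

Two consequences follow with little extra work.

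**Corollary 1** *(Learning the Schedule) If $\sigma^2>0$ everywhere, the bound for the exact profile is achieved without prior knowledge of that profile.*

**Proof:** On the first $\lceil\sqrt N\rceil$ transitions, compute the Monte Carlo estimate and average its squared TD errors at each state. These averages converge in probability to $\sigma^2$. Dividing by their minimum gives consistent estimates of $q$ and $\kappa$, and hence of all the $\alpha_m,\lambda_m$.

Run the estimated schedule on the remaining transitions. Since $\gamma<1$, the matrices $\hat K_m$ and the coefficients of the $\delta_j$ in $N(x)\hat\xi_m(x)$ are Lipschitz in $(\alpha_m,\lambda_m)$, uniformly in the trajectory. Estimating the schedule therefore changes $\hat K_m$ and $\sqrt N\hat\xi_m$ by $o_p(1)$, and the limit in Lemma 1 is unchanged. □

**Corollary 2** *(Linear Features) Suppose $\sigma^2$ is constant. Let $\mathcal F$ be a linear space of functions with $V\in\mathcal F$ and $P\mathcal F\subseteq\mathcal F$. Let each phase fit its $\lambda_m$-returns by least squares over $\mathcal F$. Then the limiting covariance is at most $(1-\gamma^2)^{-1/T}$ times that of least-squares TD(0).*

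**Proof:** Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Take $w\in\mathcal F$ and compute adjoints in $\mathcal F$, so that $\Pi P^*$ replaces $P^*$. The variance formula of Lemma 1 has the same proof, and least-squares TD(0) has variance $\sigma^2\|u_1\|^2$.

The algebra of Theorem 1 is unchanged. The weights $\Lambda_j^m$ are now constants, so Step 1 needs only orthogonality. For $f,g\in\mathcal F$ and $0\le i\le j$,

$$\mathbf E[d_j(f)g(X_{-i})]=\langle P^*f-\Pi P^*f,\,P^{j-i}g\rangle=0.$$

Also $\mathbf E\,d_j(f)^2=\|f\|^2-\|\Pi P^*f\|^2\le\mathcal E(f)$. These facts give (4), and Step 3 finishes the proof. □

Theorem 1 is a limit theorem. We now give a finite-sample counterpart in the setting of [6], where each phase draws *fresh* independent trajectories from every state.

A backup from $x$ stops at each time $j\ge1$ with probability $1-\lambda_m(X_j)$. Let $J$ be its stopping time. We abandon a backup after $L$ steps, so its target is

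$$Y=\sum_{j<J\wedge L}\gamma^jR_j+\mathbf 1\{J\le L\}\,\gamma^J\hat V_{m+1}(X_J).$$

Apart from this truncation, averaging over the stopping decisions gives the $\lambda$-return. We set $\hat V_m(x)=(1-\alpha_m(x))\hat V_{m+1}(x)+\alpha_m(x)\bar Y$, where $\bar Y$ is the mean of $n_m(x)$ targets.

Fix $L\ge2$, and put $T=1+\lceil\log_2(\kappa L)\rceil$ and $\theta_m=2^{m-1}$. Phase $T$ is Monte Carlo, and phase $m<T$ has temperature $\tau_m=\theta_m-1$. Let $p_T=q/\theta_T$, let $p_m=1-\lambda_m$ for $m<T$, and take

$$n_m(x)=\big\lceil N\mu(x)\,(p_m(x)+1/L)\big\rceil.$$

**Theorem 2** *(Finite-Sample Error) If $N\min_x\mu(x)\ge4TL$, then*

$$\max_s\mathbf E\big(\hat V_1(s)-V(s)\big)^2\le\frac{32}{N}\max_s\Sigma_q(s,s)+2\gamma^{2L}\|V\|_\infty^2.\tag{5}$$

*Each phase uses at most $3N\mu(y)$ transitions from each state $y$ in expectation.*

**Proof:** Let $\Delta$ be the right side of (5). Put $\eta=\gamma^L\|V\|_\infty$, $e_m=\hat V_m-V$ and $\Delta_m=\max_x\mathbf E\,e_m(x)^2$. Note that $n_m(x)\ge4T\ge8$.

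*One phase.* By telescoping,

$$Y-V(x)=\sum_{j<J\wedge L}\gamma^j\delta_j+\Big[\mathbf 1\{J\le L\}\gamma^Je_{m+1}(X_J)-\mathbf 1\{J>L\}\gamma^LV(X_L)\Big].$$

Hence $e_m=K_m'e_{m+1}+\beta_m+\xi_m$, where:

- $K_m'$ is the truncation of $K_m$, so $0\le K_m'\le K_m$ entrywise, and the row sums are at most one.
- $\beta_m$ is deterministic, with $|\beta_m|\le\eta(1-K_m'\mathbf 1)$.
- The $\xi_m(x)$ have mean zero and are independent across $x$, given the earlier phases.

Since $K_T'=0$, induction gives $|\mathbf Ee_m|\le\eta$.

For $m<T$, the identity $\lambda_mq=\tau_m(1-\lambda_m)$ gives

$$\mathbf E\sum_{1\le j<J}q(X_j)=\sum_{j\ge1}\mathbf E\big[\mathbf 1\{J\ge j\}(\lambda_mq)(X_j)\big]=\tau_m\sum_{j\ge1}\Pr(J=j)\le\tau_m.$$

So the martingale part of $Y-V(x)$ has second moment at most $g_m(x):=\tau_m+q(x)$. For $m=T$ its second moment is at most $\kappa L\le g_T:=\theta_T$. Consequently

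$$\mathbf E\,\xi_m(x)^2\le\frac{2\alpha_m(x)^2}{n_m(x)}\Big(g_m(x)+\max(\Delta_{m+1},\eta^2)\Big),\tag{6}$$

with $\Delta_{m+1}$ omitted when $m=T$. The definitions also give

$$\theta_m\le g_m,\qquad \frac{\alpha_m^2g_m}{n_m}\le\min\Big(\frac{\theta_m}{8},\ \frac{\theta_m^2}{N\mu q}\Big).\tag{7}$$

*Many phases.* Let $A=q^{-1}(I-\gamma P)$. For $m<T$, substituting (2) gives $K_m=(I+\tau_mA)^{-1}(I-A)$. Since $A^{-1}=Gq$, it follows that

$$\theta_mK_m=(I-K_m)(Gq-I).$$

Write $K_{l,m}=K_l\cdots K_{m-1}$. Using $\theta_m=2\theta_{m-1}$ and $Gq-I\ge0$, we obtain the entrywise bound

$$\sum_{m=l+1}^T\theta_mK_{l,m}=2\sum_{m=l+1}^T(K_{l,m-1}-K_{l,m})(Gq-I)\le2(Gq-I).\tag{8}$$

We claim that $\Delta_l\le\theta_l/2+\Delta$ for all $l\le T$. Assume this for all indices above $l$. Then for $m\ge l$, (6) and (7) give

$$\mathbf E\,\xi_m^2\le\frac{4\alpha_m^2g_m}{n_m}+\frac{\Delta}{2T}.$$

The $\xi_m(x)$ are uncorrelated. Unrolling the recurrence and using (7) and (8), we find

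$$\mathbf E\,e_l(s)^2\le\eta^2+\frac\Delta2+\frac{4\alpha_l^2g_l}{n_l}(s)+16\sum_x\frac{(Gq-I)(s,x)^2}{N\mu(x)q(x)}.$$

The third term is at most $\theta_l/2$, and the last is at most $16\Sigma_q(s,s)/N$. This proves the claim.

For $l=1$, bound the third term by $4/(N\mu(s)q(s))$ instead. The last two terms together are then at most $16\Sigma_q(s,s)/N$, which proves (5).

*Cost.* For $m<T$, backups started from the measure $\mu p_m$ have expected transition counts at most $\sum_j\mu p_m(P\lambda_m)^j$. Since $\mu p_m+\mu P\lambda_m=\mu$, induction bounds every partial sum by $\mu$. For $m=T$ the same bound follows from $p_T\le1/L$ and stationarity. The remaining backups number at most $2N\mu(x)/L$ from each $x$ and have length at most $L$, so they add at most $2N\mu$. □

The last term in (5) is exponentially small in $L/H$. Apart from it, the error is within a factor $O(T)$ of the limiting benchmark $\Sigma_q$ for the same amount of experience. This holds as soon as each state has $H$ samples, up to logarithmic factors. Unlike Corollary 1 and the algorithm of [7], Theorem 2 takes the profile $q$ as an input. It also uses $\mu$ to allocate trajectories.

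## 4 Some Lower Bounds

We now show that the conclusions above cannot be reached with fewer phases or simpler schedules. Throughout, $H$ is sufficiently large, and $c_0$ denotes a positive absolute constant that may change from line to line.

For a schedule with replay, let $\rho$ be the least number with $\Sigma\preceq\rho\,\Sigma_{\rm opt}$. We allow the schedule to start at the true $V$. Let $b=\|K_1\cdots K_T\|_\infty$ be the fraction of an initial error that would survive it.

**Theorem 3** *(Number of Phases) There is a process with constant noise, depending only on $\gamma$, on which the following hold.*

*(a) Every schedule of functions $\alpha_m,\lambda_m$ with $b=0$ and $T\le\sqrt H$ has*

$$\rho\ge1+c_0\min\Big(1,\frac{\ln H}{T}\Big)\qquad\text{and}\qquad\rho\ge\frac{c_0H^{1/T}}{T^2}.$$

*(b) Every schedule of TD($k$) updates with $\alpha=1$ and $b\le1/2$ has $\rho\ge H/(4T)-1$.*

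*(c) The same bound holds for TD($\lambda$) with a fixed constant $\lambda$, $\alpha=1$ and $b\le1/2$.*

**Proof:** Let $D=\lceil H\rceil$ and $d=D^4$. Let the $\omega_i$ be independent and uniform on $\{-1,1\}^d$. The state is the window $X_i=(\omega_i,\dots,\omega_{i+D-1})$. Rewards are independent random signs, so $\sigma^2=1$.

Fix a coordinate $a\le d$, and define $\chi_l(X_i)=\omega^a_{i+l}$ for $0\le l<D$. These functions are orthonormal, and $P^*\chi_l=\chi_{l-1}$, where $\chi_{-1}=0$.

Cut a stationary trajectory into segments $[S_{m-1},S_m)$, starting from $S_0=0$. Segment $m$ is empty with probability $1-\alpha_m(X_{S_{m-1}})$. Otherwise it stops at each later time $i$ with probability $1-\lambda_m(X_i)$, or after $k$ steps in the case of TD($k$). Then

$$K_1\cdots K_mf(x)=\mathbf E[\gamma^{S_m}f(X_{S_m})\mid X_0=x].$$

Let $E(i,j)$ be the event that the times $i$ and $i+j$ lie in the same segment. We claim that for $j\ge1$,

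$$\mathbf E[z\,\omega^a_{-j}]=\sum_{i\ge0}\gamma^{i+j}\,\mathbf E\big[w(X_0)\,\omega_i^a\,\mathbf 1_{E(i,j)}\big].\tag{9}$$

Indeed, the terms of $z^m$ with $l<j$ are independent of $\omega^a_{-j}$. By stationarity and the definition of $w_m$, a term with $l\ge j$ contributes

$$\mathbf E\big[w(X_0)\,\gamma^{S_{m-1}+l}\,\mathbf 1\{S_{m-1}+l<S_m\}\,\omega^a_{S_{m-1}+l-j}\big].$$

Summing over $l$ and $m$ proves (9).

*Part (a).* Since $b=0$, we have $\mathbf E[z\mid X_0]=u_1(X_0)$. Also $S_T=\infty$, so there are at most $T-1$ cuts. Bessel's inequality gives

$$\mathbf Ez^2\ge\|u_1\|^2+\sum_{j\ge1}\mathbf E[z\,\omega^a_{-j}]^2.\tag{10}$$

Let $U\subseteq\{0,\dots,n\}$, and let $\ell$ satisfy $n+\ell\le H/10$. Suppose that $\pi=|U|^{-1}\sum_{i\in U}\Pr(E(i,\ell))$ is at least $H^{-1/2}$. We show that

$$\rho\ge1+\frac{\ell\pi^2}{2(n+1)}.\tag{11}$$

Take $w=|U|^{-1}\sum_{i\in U}\gamma^{-i}\chi_i$. Then $u_1$ is a combination of $\chi_0,\dots,\chi_n$ with coefficients between $0$ and $\gamma^{-n}\le1/0.9$. Hence $\|u_1\|^2\le(n+1)/0.81$.

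Fix $j\le\ell$ and average (9) over $a$. The terms that pair a sign with itself contribute at least $0.9\pi$. For $i\ne i'$, the average of $\omega_i^a\omega_{i'}^a$ over $a$ has $L^2$ norm $d^{-1/2}$, and the events $E(i,j)$ do not depend on the choice of $a$. The other terms therefore total at most $H/(0.9\sqrt d)\le0.1\pi$ in absolute value.

By Jensen's inequality, the sum in (10) is at least $\ell(0.8\pi)^2$ for some $a$. This proves (11).

For the first bound in (a), consider the disjoint intervals $(p,3p]$, where $p$ is a power of $3$ between $\sqrt H$ and $H/30$. There are $\Omega(\ln H)$ of them. So one contains at most $F=\max(1,CT/\ln H)$ cuts in expectation, for an absolute constant $C$.

Take $U=\{p,\dots,2p-1\}$, $n=2p$ and $\ell=\lfloor p/(2F)\rfloor\ge1$. A cut lies in $(i,i+\ell]$ for at most $\ell$ values of $i$, so $\pi\ge1/2$. Then (11) gives $\rho\ge1+c_0/F$.

For the second bound, let $r=\lfloor(H/10)^{1/T}\rfloor$. If $r\le1$, the bound follows from $\rho\ge1$. Otherwise, one of the $T$ intervals $(r^{i-1},r^i]$, $1\le i\le T$, contains no cut with probability at least $1/T$. Take $n=r^{i-1}$, $U=\{n\}$ and $\ell=r^i-n$. Then (11) gives $\rho\ge(r-1)/(4T^2)$.

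*Part (b).* The cuts are now deterministic. Suppose a segment of length $k$ starts at $i<D$. Take $w=\chi_i-\gamma\chi_{i-1}$, so that $u_1=\chi_i$. The events $E(i-1,j)$ are empty, so (9) equals $\gamma^{i+j}$ for $1\le j<k$. By Bessel's inequality, $\rho+1$ is at least the sum of $\gamma^{2t}$ over the times $t$ in the segment.

At most $T$ such segments cover the times below $\min(D,S_T)$. Since $\gamma^{\min(D,S_T)}\le1/2$, their sums total at least $\frac34(1-\gamma^2)^{-1}\ge H/4$.

*Part (c).* Take $w=u_1=\chi_0$. Then (9) equals $(\gamma\lambda)^j$, so $\rho+1\ge1/(2(1-\gamma\lambda))$. On the other hand,

$$b=\Big(1-\frac1{H(1-\gamma\lambda)}\Big)^T\le\frac12$$

forces $1/(1-\gamma\lambda)\ge H/(2T)$. □

For constant noise, Theorems 1 and 3 show that the best worst-case factor for each fixed $T$ is $\Theta(H^{1/T})$. They also show that reaching a factor $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log H)$ phases, for $H^{-1/2}\ln H\le\epsilon<c_0$.

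With fresh trajectories, additional phases consume additional data. A competitor then cannot close the gap by running longer.

**Theorem 4** *(Separation with Fresh Trajectories) There is a process with rewards in $[0,1]$ for which the following holds. Start from the estimate $0$, and allow $M$ expected transitions per state, where $H^2\le M\le2^H$. Then at every state:*

*(a) The schedule of Theorem 2, with $q\equiv1$, has mean squared error $O(\log^2H/M)$.*

*(b) Phased TD($k$), with any schedule of $k$, has mean squared error at least $c_0H/M$.*

*(c) Phased TD($\lambda$), with any fixed $\lambda$, has mean squared error at least $c_0H^{2/5}/M$.*

*In (b) and (c), $\alpha=1$. The number of phases and the numbers $n_m$ of trajectories per state are arbitrary, but fixed in advance.*

**Proof:** Choose $h$ with $H\le2^h<2H$. A state consists of a position on a ring of length $2^h$, together with bits indexed by $0,\dots,h$. Each step advances the position and redraws bit $v$, where $2^v$ is the largest power of two dividing the new position (with $v=h$ at position $0$). Rewards are independent fair bits. Thus $\mu$ is uniform, $V\equiv H/2$ and $\sigma^2\equiv1/4$.

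Consider $j\ge1$ consecutive positions, with $a=\lfloor\log_2j\rfloor\le h$. Every $v<a$ occurs among them, and one or two of them are multiples of $2^a$. Hence $P^j(s,\cdot)$ is uniform on at most $4(j+1)$ states for every $j$, and on at least $j+1$ states when $j<2^h$.

For $j<2^h$ these distributions have disjoint supports. Since $P$ is doubly stochastic,

$$\sum_xG(s,x)^2\le(1-\gamma^{2^h})^{-2}\sum_{j<2^h}\frac1{j+1}=O(\log H).$$

Part (a) now follows from Theorem 2, with $L=\lceil H\ln(HM)\rceil$ and $N\mu(x)=M/(3T)$.

For the lower bounds, let $\ell_m$ be the discounted length of a backup. This is $\sum_{j<k}\gamma^j$ for TD($k$) and $1/(1-\gamma\lambda)$ for TD($\lambda$). We charge each trajectory only $\ell_m$ steps, so $\sum_mn_m\ell_m\le M$.

The rewards alone give each target a variance of at least $\ell_m/8$, whether the $\lambda$-return is sampled or computed in full. Let $a_m$ be the Euclidean norm of row $s$ of $K_1\cdots K_{m-1}$. The sampling errors of different states and phases are uncorrelated, so the Cauchy–Schwarz inequality gives

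$$\mathrm{Var}\,\hat V_1(s)\ge\sum_m\frac{a_m^2\ell_m}{8n_m}\ge\frac{\Phi^2}{8M},\qquad\text{where }\Phi=\sum_m\ell_ma_m.$$

The bias has magnitude $(H/2)\prod_m(1-\ell_m/H)$. If $\sum_m\ell_m<H/2$, this exceeds $H/4$ and we are done. Otherwise, consider the phases $m$ with $\sum_{l<m}\ell_l<H/2$. Their lengths total at least $H/2$. For each of them, the row defining $a_m$ is a nonnegative combination of the $P^j(s,\cdot)$ with total mass at least $1/2$.

In case (b), this combination involves a single $j\le H$. Thus $a_m^2\ge c_0/H$, and $\Phi^2\ge c_0H$.

In case (c), write $\ell=\ell_m$. The normalized weights on $j$ form the law of a sum of $m-1$ geometric variables of mean $\ell$. This law has mean at most $H/2$ and variance at most $\ell H/2$. By Chebyshev's inequality, half of its mass lies on at most $3\sqrt{\ell H}$ values of $j$, all below $2H$.

Hence $a_m^2\ge c_0/(H\sqrt{\ell H})$, and $\Phi^2\ge c_0\sqrt{H/\ell}$. Since $a_1=1$, we also have $\Phi^2\ge\ell^2$. The larger of these two bounds is at least $c_0H^{2/5}$. □

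## 5 Conclusion

A geometric schedule for $\lambda$ combines the vanishing bias of Monte Carlo with nearly the optimal variance, in logarithmically many phases. Neither a fixed $\lambda$ nor any schedule of $k$ can do the same. Our lower bounds concern TD schedules, and not arbitrary algorithms. We leave open whether the dependence on $\kappa$ is optimal, and how short a trajectory suffices for the bound of Theorem 1 to take effect.
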